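\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}

\newcommand{\eps}{\varepsilon}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\usr}{\mathsf{u}}
\newcommand{\aux}{\mathsf{aux}}
\newcommand{\subsim}{\mathsf{SubSim}}
\newcommand{\wash}{\mathsf{Decon}}
\newcommand{\fit}{\mathsf{Fit}}
\newcommand{\hth}{\hat\theta}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\title{A Dirty Teacher in a Clean Room:\\Sharp Limits on Decontaminating Regular Generative Models}
\author{Claude}
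\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Can a provider build on a model trained on unvetted data and still offer provable copyright protection? Cohen's clean-room guarantee needs a \emph{golden} dataset, which is out of reach at the scale of pretraining. The natural way out is to take an unvetted \emph{teacher} and clean it using a small vetted sample. We determine how much any such procedure lets through under worst-case contamination.

Suppose the model has $d$ parameters and an uncontaminated teacher is trained on $N\le\infty$ examples. The provider holds $m$ fresh, hidden, vetted examples. It must match the accuracy of $n=Rm$ examples, for a fixed $R>1$ and with $n/(m+N)$ bounded below one. As $d\to\infty$, there is a sharp threshold at
\[
K=d\cdot B\Bigl(\frac{m}{m+N},\frac{n}{m+N}\Bigr)+z\,(\sqrt R-1)^2\sqrt{d/2}\quad\text{nats}.
\]
Here $B$ is the Bhattacharyya distance between two coins, and $z$ is an explicit function of the tolerated failure probabilities. Below the threshold every procedure is \emph{tainted}: one fixed user can be made to reproduce any work of that length verbatim. Above it, a simple procedure protects every user whose clean-room risk is at most $e^{-(1+o(1))K}$, without differential privacy and whatever the teacher contains. We prove this for Gaussian models, and for every regular parametric family once $m$ is large. Finally, consider Gaussian models with $N=\infty$, large fixed $R$, and $m$ at least a constant times $\log d$. Letting the provider commission responses to prompts of its choice lowers the threshold from $\Theta(R\sqrt d)$ to $\Theta(R\log d)$.
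\end{abstract}

\section{Introduction}

A model provider wants to assure its users that they will not copy by accident. It has a foundation model trained on a corpus that nobody has vetted. It also has a much smaller dataset whose provenance it trusts. It plans to fine-tune, distill, filter, and add noise until the model keeps its competence and loses any protected expression. We ask: \textbf{How much of the unvetted model's accuracy can be brought into a clean room, and how much expression comes in with it?}

Cohen~\cite{Coh25} gives the framework for this question. He shows that near access-freeness~\cite{VKB23} permits \emph{tainted} models, from which a fixed user recovers training data verbatim. He then defines clean-room protection, and proves that differential privacy (DP) provides it when the dataset is \emph{golden}, meaning that no two items stem from the same protected work. DP is now known to be no barrier to learning a class of distributions~\cite{AAB26}. Golden data remains a barrier. Cohen regards it as unattainable for pretraining and points to fine-tuning as more realistic. But fine-tuning starts from a pretrained model, about whose training data the guarantee says nothing.

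There is reason for hope. Testing a $d$-parameter model takes about $\sqrt d$ times less data than learning one. So a provider might check the unvetted model against its trusted data, blur whatever it cannot check, and come out ahead. We find exactly how far this idea, or any other, can go in regular parametric models.

\paragraph{Our contributions}
We call the unvetted model or corpus the \emph{teacher}. A \emph{decontaminator} is any algorithm that maps a teacher and $m$ vetted examples to a new model. It \emph{saves a factor $R$} if, given an uncontaminated teacher, it matches the accuracy of $Rm$ vetted examples. Items 1--3 below concern a fixed $R>1$ and a large number $d$ of parameters, with $Rm$ a constant factor below the total amount of data.

\begin{enumerate}
\item \textbf{For Gaussian models, every decontaminator that saves data is tainted} (Section~\ref{sec:lower}). There is one black-box user who can be made to output any work of $(1-o(1))K$ nats, with $K$ as in the abstract. She knows neither the work nor the true parameter. Even if an uncontaminated teacher is perfect, $K$ has order $\sqrt d$.

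\item \textbf{This is the exact threshold, including its constant} (Section~\ref{sec:upper}). One test and one weighted average protect every user whose clean-room risk is at most $e^{-(1+o(1))K}$. The teacher is arbitrary, queries are unlimited, and there is no factor for the number of protected works. The vetted sample must be hidden from the teacher and the user.

\item \textbf{The same formula holds for every regular parametric family}, once $m$ is large enough for that family (Section~\ref{sec:regular}). The family affects the threshold only through $d$.

\item \textbf{Commissioning vetted data lowers the threshold exponentially} (Section~\ref{sec:commission}). Suppose the model is Gaussian, an uncontaminated teacher is perfect, and the provider chooses the prompts on which it obtains vetted responses. For large fixed $R$ and $m\ge C\log d$, the threshold is $\Theta(R\log d)$.
\end{enumerate}

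Our negative results concern deliberately contaminated teachers. Like the counterexamples in~\cite{Coh25}, they show what cannot be proved. They do not predict how often accidental memorization survives. We draw no conclusions about liability.

\paragraph{A reader's guide}
Sections~\ref{sec:setting} and~\ref{sec:main} give the definitions and the main theorem. Sections~\ref{sec:lower} and~\ref{sec:upper} prove its two halves and can be read in either order. The proofs for Sections~\ref{sec:regular} and~\ref{sec:commission} are in the appendices. Section~\ref{sec:discussion} discusses practical meaning and limitations.

\paragraph{Related work}
Methods based on near access-freeness keep a risky model close to a safe one at generation time~\cite{VKB23,HHY26}. Their budgets accumulate over queries~\cite{Coh25,Vij26}. We bound what the entire released model carries. Legal scholars have asked whether retraining on model outputs launders infringement~\cite{MC26}. Empirically, training data can be hidden in weights~\cite{SRS17}, and traits and backdoors can survive distillation~\cite{CLC25,LKKK26}.

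Closest in aim is the work of Goldwasser, Shafer, Vafa, and Vaikuntanathan~\cite{GSVV25}. They remove backdoors from untrusted predictors using random self-reducibility, when the target is close to a Fourier-heavy function or a polynomial. Christ, Gunn, Malkin, and Raykova~\cite{CGMR24} show that a Gaussian watermark in model weights cannot be removed without harming quality, under assumptions on what the remover knows. Here the remover's knowledge is a sample of a given size. Interactive proofs for learning~\cite{GRSY21} use a small trusted sample to certify a model's accuracy, but do not limit what else it encodes. We know of no earlier matching bounds between trusted data saved and hidden content retained.

Our proofs borrow from information theory. The code in Section~\ref{sec:lower} is a form of Costa's writing on dirty paper~\cite{Cos83}, as used for watermarking~\cite{CW01,CL02}, with a Poisson codebook as in~\cite{AB15}. Steganography against an active warden is studied in~\cite{WM08}. Square-root laws are familiar from covert communication~\cite{BGT13,LWKW18} and from Gaussian testing~\cite{IS03}. Our warden differs in two ways. It sees a noisy copy of the cover signal, and it is constrained only by its accuracy on honest inputs. The main step is to show that this constraint forces it to follow a dishonest teacher by a precise amount. The test in Section~\ref{sec:commission} combines Levin's work-investment strategy (see~\cite{Gol17}) with sequential thresholding~\cite{MN14}. Lower bounds for adaptive detection at a fixed sparsity appear in~\cite{Cas14}.

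\subsection{Notation}
Following~\cite{Coh25}, $\C$ is the set of in-copyright works, and $\subsim(\C)$ is the set of works substantially similar to one of them. A user $\usr$ is a randomized algorithm with auxiliary input $\aux$ and black-box access to a model. It outputs a work. Our positive results hold for every $\subsim$. Our negative results treat bit strings as works and take $\subsim(c)=\{c\}$.

We write $\Phi$ for the standard normal distribution function and $z_\gamma=\Phi^{-1}(1-\gamma)$. Norms are Euclidean. For $p,q\in[0,1)$, let
\[
B(p,q)=-\ln\Bigl(\sqrt{pq}+\sqrt{(1-p)(1-q)}\Bigr).
\]

\begin{table}[h]
\small\centering
\begin{tabular}{ll}
\toprule
\textbf{Symbol} & \textbf{Meaning}\\
\midrule
$\theta;~\hth;~d$ & True parameter; released parameter; their dimension\\
$T;~T^\circ$ & Actual teacher; clean teacher\\
$m;~N$ & Sizes of the vetted sample and of the clean teacher's corpus\\
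$n=Rm$ & Sample size whose accuracy must be matched\\
$\gamma$ & Allowed failure probability given a clean teacher\\
$\kappa;~\beta$ & Copying risk in the real world; in the clean room\\
\bottomrule
\end{tabular}
\caption{Symbols used throughout.}
\end{table}

\section{The interaction between teacher, provider, and user}
\label{sec:setting}

Until Section~\ref{sec:regular} we use the \emph{Gaussian family}. There are $d$ prompts, and the model $p_\theta$ answers prompt $i$ with a draw from $\cN(\theta_i,1)$. An \emph{example} is one response to each prompt. The true parameter $\theta\in\RR^d$ is unknown.

The provider has a \emph{vetted sample} $S$ of $m$ independent examples from $p_\theta$. Given $\theta$, it is independent of the teacher and of $\aux$. The teacher $T$ is an arbitrary corpus of $N$ examples, or an arbitrary parameter vector. A \emph{clean teacher} $T^\circ$ is a corpus of $N$ fresh examples from $p_\theta$, or the mean of such a corpus. Our results hold for either form. When $N=\infty$, teachers are parameter vectors and $T^\circ=\theta$.

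A \emph{decontaminator} $\wash$ is a randomized map from $(T,S)$ to a parameter $\hth$ or to $\bot$, a refusal to release a model. Its computation is unrestricted. Any pipeline of fine-tuning, unlearning, and distillation that ends in a model of the family is a decontaminator.

\begin{definition}[Accuracy]
\label{def:accurate}
$\wash$ is \emph{$(n,\gamma)$-accurate} if for every $\theta$, with probability at least $1-\gamma$, $\wash(T^\circ,S)$ returns a parameter $\hth$ with $\|\hth-\theta\|^2\le d/n$.
\end{definition}

The mean of $n$ examples has squared error about $d/n$. Nothing is required of $\wash$ when the teacher is not clean, so it may refuse at any sign of trouble.

\begin{definition}[Clean-room protection]
\label{def:clean}
$\wash$ is \emph{$(\kappa,\beta)$-clean} if the following holds for all $\theta$, $\C$, $\usr$, and $\aux$. If the user's output lies in $\subsim(\C)$ with probability at most $\beta$ when she is served $\wash(T^\circ,S)$, then for every teacher $T$ it does so with probability at most $\kappa$ when she is served $\wash(T,S)$.
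\end{definition}

This adapts Cohen's definition. His clean room deletes the items that stem from one work. Our provider does not know which items those are, so our clean room replaces the whole unvetted corpus with independent examples. Next we adapt his notion of taint.

\begin{definition}[Taint]
\label{def:taint}
$\wash$ is \emph{$(k,\kappa)$-tainted} if there are a user $\usr$ with no auxiliary input and a distribution $\Pi$ on $\theta$ with the following property. For every work $c\in\{0,1\}^k$ there is a teacher $T_c(\theta)$, possibly random, such that $\usr$ outputs $c$ with probability greater than $\kappa$ when $\theta\sim\Pi$ and she is served $\wash(T_c(\theta),S)$.
\end{definition}

The user and $\Pi$ are fixed before the work. So the work can only have reached her through the teacher.

\begin{lemma}
\label{lem:taint}
Let $\eta>0$. A $(k,\kappa+\eta)$-tainted decontaminator is not $(\kappa,\beta)$-clean for any $\beta\ge2^{-k}/\eta$.
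\end{lemma}
\begin{proof}
For each $\theta$, at most $1/\beta\le\eta2^k$ works are output with probability above $\beta$ in the clean room. Draw $\theta\sim\Pi$ and a uniform $c$. With probability greater than $\kappa$, the user outputs $c$ and $c$ is not one of those works. By averaging, some fixed $\theta$, $c$, and $T$ violate Definition~\ref{def:clean} with $\C=\{c\}$.
\end{proof}

This proof works for any clean room that does not depend on $c$. So our negative results do not rest on the particular choice in Definition~\ref{def:clean}.

\section{How much gets into a clean room}
\label{sec:main}

\begin{theorem}
\label{thm:main}
Fix $R>1$, $\eps\in(0,1)$, and $\gamma,\kappa>0$ with $\gamma+\kappa<1$. Let $z=z_\gamma+z_\kappa>0$. The following holds in the Gaussian family for all sufficiently large $d$. Let $m\ge1$, $n=Rm$, and $N\le\infty$ satisfy $n\le(1-\eps)(m+N)$, and put
\begin{equation}
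\label{eq:K}
K=d\cdot B\Bigl(\frac{m}{m+N},\frac{n}{m+N}\Bigr)+z\,(\sqrt R-1)^2\sqrt{d/2}.
\end{equation}
\begin{enumerate}[label=(\roman*)]
\item Every $(n,\gamma)$-accurate decontaminator is $(k,\kappa)$-tainted for $k=\lfloor(1-\eps)K/\ln2\rfloor$. It is not $(\kappa,\beta)$-clean for any $\beta\ge e^{-(1-\eps)K}$.
\item Some $(n,\gamma)$-accurate decontaminator is $(\kappa,\beta)$-clean for $\beta=e^{-(1+\eps)K}$.
\end{enumerate}
In (i), $\Pi$ can be uniform on any cube of side at least $d^2/\sqrt m$, and accuracy is needed only on average over that cube. In (ii), the guarantee holds even for users who are given $\hth$ itself.
\end{theorem}

The two terms of $K$ correspond to two hiding places. The first is the teacher's own sampling error, which the provider must tolerate. It has order $d$ when $N/m$ is bounded. The second is the additional error that the vetted sample is too small to detect. It remains when $N=\infty$. For scale, at $d=10^{10}$, $R=2$, and $\gamma=\kappa=0.01$, the second term is about ten kilobytes.

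\begin{corollary}
Fix $R>1$ and $\gamma+\kappa<1$, and keep the hypotheses of Theorem~\ref{thm:main}. If $\ln(1/\beta)=o(\sqrt d)$, then for large $d$ no decontaminator is both $(Rm,\gamma)$-accurate and $(\kappa,\beta)$-clean.
\end{corollary}

Cohen conjectures that careful users can reach $\beta\approx10^{-6}$ or $10^{-9}$. At any such fixed level, an unvetted teacher cannot save even one percent of the vetted data for a large enough model.

\subsection{Setup for the proofs}
\label{sec:setup}

The mean $Y$ of $S$ is sufficient for $\theta$, so the sample can be regenerated from $Y$. The same is true of a clean corpus. A contaminator who has chosen a vector $T$ can supply a corpus by drawing it from the same conditional law given its mean. We therefore treat $\wash$ as a randomized map of two vectors $(T,Y)$. After rescaling by $\sqrt m$,
\[
Y=\theta+\xi,\quad \xi\sim\cN(0,I),\qquad T^\circ\sim\cN(\theta,b^2I),\quad b^2=m/N,
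\]
and accuracy means $\|\hth-\theta\|^2\le d/R$. Let $v_0=m/(m+N)=b^2/(1+b^2)$, so that $v_0\le(1-\eps)/R$.

For $R>1$ and $0\le v<1/R$, define
\begin{equation}
\label{eq:rho}
\varrho(R,v)=\sqrt{Rv(1-v)}-\sqrt{v(1-Rv)}.\qquad\text{Then}\quad 1-\varrho(R,v)^2=e^{-2B(v,Rv)}.
\end{equation}
Hence $F(R,v)=B(v,Rv)/v$ extends to a continuous positive function with $F(R,0)=(\sqrt R-1)^2/2$. Viewing~\eqref{eq:K} as a function of $R$ and $z$,
\[
K(R,z)=dv_0\,F(R,v_0)+z\sqrt{2d}\,F(R,0)=\Theta(dv_0+\sqrt d).
\]
Small changes to $R$ and $z$ thus change $K$ by a factor close to one, uniformly in $d$ and $v_0$.

If the theorem failed for infinitely many $d$, it would fail along a sequence on which $v_0$ converges to some $v_\infty$. We work along such a sequence, and $o(\cdot)$ refers to it. For a constant $x>0$, define $\tau$ and $v$ by
\begin{equation}
\label{eq:tau}
1+\tau^2=(1+b^2)\bigl(1+x\sqrt{2/d}\bigr),\qquad v=\frac{\tau^2}{1+\tau^2}.
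\end{equation}
Then $dv=dv_0+(1+o(1))(1-v_0)x\sqrt{2d}$. Considering the cases $v_\infty=0$ and $v_\infty>0$ separately gives, for $R'$ near $R$,
\begin{equation}
\label{eq:equiv}
d\cdot B(v,R'v)=(1+o(1))\,K(R',x).
\end{equation}

\section{Every decontaminator that saves data is tainted}
\label{sec:lower}

The proof of Theorem~\ref{thm:main}(i) has two steps. First, an accurate decontaminator must move in the direction in which its teacher is displaced. Second, that direction can carry a work to a user who does not know $\theta$.

Fix $R'\in(1,R)$ and $x\in(0,z)$ with $K(R',x)\ge(1-\eps/4)K$. Note that $\Phi(z_\gamma-x)>\kappa$. Let $\theta$ be uniform on a cube $Q$ of side at least $d^2$.

Our user averages $md$ responses to each prompt. In rescaled units, this gives her the released parameter plus $\cN(0,I/d)$ noise. We count this noise as part of $\wash$ and call the result $\hth$. With a clean teacher we still have
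\begin{equation}
\label{eq:honest}
\Pr\bigl[\|\hth-\theta\|\le\sqrt{d/R}+2\bigr]\ge1-\gamma-o(1).
\end{equation}

\subsection{Accuracy forces the student to follow the teacher}

\begin{lemma}
\label{lem:follow}
Let $T=\theta+\Delta$, where $\Delta\sim\cN(0,\tau^2I)$ is independent of $\theta$ and $\xi$. Put $\omega=\Delta/\|\Delta\|$, $A=\sqrt{d/R'}$, and $\varrho=\varrho(R',v)$. With probability at least $\Phi(z_\gamma-x)-o(1)$, the output is not $\bot$ and $w=\hth-\theta$ satisfies
\[
\|w\|\le A\qquad\text{and}\qquad\ip{w}{\omega}\ge\varrho A.
\]
\end{lemma}

\begin{proof}
We compare this \emph{dirty} experiment with the \emph{clean} one, in which $\Delta\sim\cN(0,b^2I)$. Translating the uniform distribution on $Q$ by $\Delta$ changes it by at most $\|\Delta\|_1/d^2$ in total variation, and $\E\|\Delta\|_1=O(d)$. So at a cost of $o(1)$ in both experiments, we may take $T$ uniform on $Q$ and independent of $(\Delta,\xi)$, with $\theta=T-\Delta$.

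Let $V=Y-T=\xi-\Delta$ and $e=\hth-T$. Given $V$, the vector $e$ is independent of $\Delta$, and its conditional law is the same in both experiments. In the dirty experiment, Gaussian conditioning gives
\[
\Delta=G-vV,\qquad w=G+g,\qquad g:=e-vV,
\]
where $G\sim\cN(0,vI)$ is independent of $(V,e)$. The same holds in the clean experiment with $v_0$ in place of $v$.

Fix $R''\in(R',R)$. Let $\cA$ be the event that the output is not $\bot$ and
\[
\|e-v_0V\|^2\le d\,(1/R''-v_0).
\]

\emph{The event $\cA$ is likely in the clean experiment.} Condition on $(V,e)$ violating this inequality. Then $\|w\|^2$ has mean $\mu>d/R''$ and variance at most $4\mu$. By Chebyshev's inequality, the event in~\eqref{eq:honest} has conditional probability $o(1)$, uniformly. So $\Pr[\cA]\ge1-\gamma-o(1)$.

\emph{It remains likely enough in the dirty experiment.} The law of $V$ changes from $\cN(0,(1+b^2)I)$ to $\cN(0,(1+\tau^2)I)$, and the likelihood ratio increases with $\|V\|$. By the Neyman--Pearson lemma, among randomized events of a given clean probability, a centered ball has the least dirty probability. By the central limit theorem, the relevant ball has squared radius at least $(1+b^2)(d+(z_\gamma-o(1))\sqrt{2d})$. By~\eqref{eq:tau}, its dirty probability is at least $\Phi(z_\gamma-x)-o(1)$. The same bound therefore holds for $\cA$.

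\emph{On $\cA$, the output follows $\Delta$.} We now work in the dirty experiment and discard events of probability $o(1)$. We have
\[
\|G\|^2=(1+o(1))dv,\qquad\|V\|^2=(1+o(1))\frac d{1-v},\qquad\|\Delta\|^2=(1+o(1))\frac{dv}{1-v}.
\]
Since $v-v_0=O(d^{-1/2})$, on $\cA$ we have $\|g\|^2\le d(1/R''-v+o(1))$. Given $(V,e)$, both $\ip Gg$ and $\ip G{g-vV}$ are centered Gaussians of variance $O(dv)$. As $dv\to\infty$, both are $o(dv)$. Hence $\|w\|^2\le d/R''+o(d)\le A^2$. By Cauchy--Schwarz,
\[
\ip w\Delta=\|G\|^2+\ip G{g-vV}-v\ip gV\ \ge\ (1-o(1))\,dv-v\,\|g\|\,\|V\|.
\]
Dividing by $\|\Delta\|$ and using $R''>R'$,
\[
\ip w\omega\ge\sqrt{dv}\Bigl(\sqrt{1-v}-\sqrt{1/R''-v}-o(1)\Bigr)
\ge\sqrt{dv}\Bigl(\sqrt{1-v}-\sqrt{1/R'-v}\Bigr)=\varrho A.\qedhere
\]
\end{proof}

\subsection{A fixed user reads the work}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Let $k=\lfloor(1-\eps/2)K/\ln2\rfloor$, $M=d\,2^k$, and $r_0=A/\varrho$. For each label $j\in[M]$, let $\Lambda_j$ be an independent homogeneous Poisson process on $\RR^d$ with one expected point per ball of radius $r_0$. These processes form the \emph{codebook}.

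To send $j$, the teacher finds the point $U\in\Lambda_j$ nearest to $\theta$ and writes $U=\theta+r\omega$ with $\|\omega\|=1$. It sets $T=\theta+\tau\chi\omega$, where $\chi^2$ is an independent chi-squared variable with $d$ degrees of freedom. The user outputs the label of the codebook point nearest to $\hth$.

Fix $j$ and average over the codebook. The direction $\omega$ is uniform and independent of $\theta$. So $T-\theta\sim\cN(0,\tau^2I)$, and Lemma~\ref{lem:follow} applies. Also $(r/r_0)^d$ is exponential with mean one, so it lies in $[1/d,d]$ with probability $1-o(1)$. In that case $t=r_0/r=1+o(1)$. On the event of the lemma,
\[
\|U-\hth\|^2=r^2-2r\ip w\omega+\|w\|^2\le r^2\bigl(1-2\varrho^2t+\varrho^2t^2\bigr)=r^2\bigl(1-(1-o(1))\varrho^2\bigr).
\]
The other $M-1$ processes are independent of $(U,\hth)$. Since $\varrho$ is bounded away from one, \eqref{eq:rho} shows that the expected number of their points within this distance of $\hth$ is at most
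\[
M\,(r/r_0)^d\bigl(1-(1-o(1))\varrho^2\bigr)^{d/2}\le d^2\,2^k\exp\bigl(-(1-o(1))\,d\,B(v,R'v)\bigr).
\]
This is $o(1)$ by~\eqref{eq:equiv}, because $K=\Omega(\sqrt d)$. So each label is recovered with probability at least $q=\Phi(z_\gamma-x)-o(1)$.

Fix a codebook whose average success over labels is at least $q$. At least a $1/d$ fraction of labels succeed with probability at least $q-1/d$. Identify $2^k$ of these labels with the works in $\{0,1\}^k$. For a small constant $\eta>0$ and large $d$, this shows that $\wash$ is $(k,\kappa+\eta)$-tainted. Taint for shorter works follows by truncation. Lemma~\ref{lem:taint} gives the claim about $\beta$.
\end{proof}

\begin{remark}[Knowing the work does not help]
Suppose the decontaminator is told which work $c$ to remove. Take $M=2^k$ and apply the argument to each label separately, omitting the final relabeling. One fixed user still outputs $c$ with probability greater than $\kappa$, on average over $c$.
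\end{remark}

\section{Testing and averaging gives optimal protection}
\label{sec:upper}

The matching decontaminator moves from the vetted estimate toward the teacher, just far enough to be accurate. The sampling error in the vetted estimate is the only noise it needs.

\paragraph{The algorithm}
Take $R'$ slightly above $R$, $z'$ slightly above $z_\gamma$, and a small constant $\eta>0$. Put
\[
s=v_0+\sqrt{(1-v_0)(1/R'-v_0)},\qquad\lambda=1-s,\qquad t_*=(1+b^2)\bigl(d+z'\sqrt{2d}\bigr).
\]
\begin{itemize}[nosep]
\item With probability $\eta$, return $\bot$.
\item With probability $\eta$, return $\lambda T+sY$.
\item Otherwise, return $\lambda T+sY$ if $\|Y-T\|^2\le t_*$, and $\bot$ if not.
\end{itemize}
The first two branches ensure that the clean room produces every kind of output. Direct calculation gives
\begin{equation}
\label{eq:lambda}
s^2+\lambda^2b^2=1/R',\qquad s\sqrt{R'}=e^{-B(v_0,R'v_0)}.
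\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
If $v_\infty=0$, take $x$ slightly above $z'+z_\kappa$. If $v_\infty>0$, take $x=|z'|+|z_\kappa|+1$; in this case $x$ does not affect $K$ to leading order. In both cases we can arrange that $K(R',x)\le(1+\eps/4)K$ for large $d$. Choose $\eta<1/2$ with
\[
\eta+\Phi(-z')<\gamma\qquad\text{and}\qquad\eta+\Phi(z'-x)<\kappa.
\]

\emph{Accuracy.} With a clean teacher, $Y-T\sim\cN(0,(1+b^2)I)$, so the test fails with probability $\Phi(-z')+o(1)$. By~\eqref{eq:lambda}, the average has law $P^\circ=\cN(\theta,I/R')$. Its squared error exceeds $d/R$ with probability $o(1)$. The total failure probability is below $\gamma$.

\emph{Protection.} Let $f(\hth)$ be the probability that the user copies when served $\hth$, and define $f(\bot)$ likewise. Suppose her clean-room risk is at most $\beta$. The first two branches give
\[
f(\bot)\le\beta/\eta=o(1)\qquad\text{and}\qquad\E_{P^\circ}f\le\beta/\eta.
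\]
Fix any teacher $T=\theta+\Delta$, and define $\tau$ by~\eqref{eq:tau}.

Suppose first that $\|\Delta\|^2>d\tau^2$. The statistic $\|\xi-\Delta\|^2$ is stochastically increasing in $\|\Delta\|$. At $\|\Delta\|^2=d\tau^2$ it is asymptotically normal, with mean $(1+b^2)(d+x\sqrt{2d})$ and variance $2d(1+2\tau^2)$. So the test passes with probability at most
\[
\Phi\Bigl((z'-x)\frac{1+b^2}{\sqrt{1+2\tau^2}}\Bigr)+o(1)\le\Phi(z'-x)+o(1).
\]
For the inequality, the fraction tends to one if $v_\infty=0$. Otherwise its limit is at least one and $z'-x<0$. The user's risk is thus at most $\eta+\Phi(z'-x)+o(1)<\kappa$.

Now suppose that $\|\Delta\|^2\le d\tau^2$. Her risk is at most $f(\bot)+\E_Pf$, where $P=\cN(\theta+\lambda\Delta,s^2I)$. By~\eqref{eq:lambda}, at the point $\theta+\lambda\Delta+s\xi$,
\[
\ln\frac{dP}{dP^\circ}=d\,B(v_0,R'v_0)+\frac{R'}2\Bigl(\lambda^2\|\Delta\|^2+2\lambda s\ip\Delta\xi-\lambda^2b^2\|\xi\|^2\Bigr).
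\]
Under $P$, this has variance $O(d\tau^2)=O(K)$ and mean at most
\[
d\,B(v_0,R'v_0)+R'\lambda^2(1+b^2)\,x\sqrt{d/2}=(1+o(1))\,K(R',x).
\]
Indeed, if $v_\infty=0$ then $R'\lambda^2(1+b^2)\to(\sqrt{R'}-1)^2$, and otherwise the first term dominates. By Chebyshev's inequality, the log-likelihood ratio exceeds $(1+\eps/2)K$ with probability $o(1)$. Therefore
\[
\E_Pf\le e^{(1+\eps/2)K}\,\beta/\eta+o(1)=o(1).\qedhere
\]
\end{proof}

\section{The same threshold holds for every regular family}
\label{sec:regular}

Let $p_\theta(\cdot\mid\cdot)$ be conditional generative models indexed by an open set $\Theta\subseteq\RR^d$, on standard Borel spaces. An example is now a prompt from a fixed known distribution, together with a response. Write $P_\theta$ for its law.

\begin{definition}[Regular family]
The family is \emph{regular} if two conditions hold.
\begin{enumerate}[label=(\alph*),nosep]
\item $P_\theta$ is differentiable in quadratic mean on $\Theta$, with continuous, positive definite Fisher information $I_\theta$.
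\item There are $\Theta$-valued estimators $\fit_m$ such that $\sqrt m\,I_{\theta_m}^{1/2}(\fit_m-\theta_m)$ converges in law to $\cN(0,I)$ under $P_{\theta_m}^m$, whenever $\theta_m$ converges in $\Theta$.
\end{enumerate}
\end{definition}

These are the usual conditions of asymptotic statistics. They hold for minimal exponential families on the interior of the parameter space. In particular they hold for finite next-token tables with positive entries, when every prompt has positive probability.

Fix a compact set $\Theta_0\subset\Theta$ with nonempty interior. In the definitions of Section~\ref{sec:setting}, let $\theta$ range over $\Theta_0$, replace means by $\fit$, and measure error by $\|I_\theta^{1/2}(\hth-\theta)\|^2$. For smooth models, this error is twice the excess log loss to leading order.

\begin{theorem}
\label{thm:regular}
Fix $R,\eps,\gamma,\kappa$ as in Theorem~\ref{thm:main}. There is $d_0$, depending only on these constants, with the following property. Take any regular family with $d\ge d_0$ parameters, and any fixed ratio $N/m\le\infty$ with $R\le(1-\eps)(1+N/m)$. Then conclusions (i) and (ii) of Theorem~\ref{thm:main} hold, with the same $K$, for all sufficiently large $m$.
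\end{theorem}

How large $m$ must be depends on the family and on $\Theta_0$. The proof is in Appendix~\ref{app:regular}.

\section{Commissioned data lowers the threshold exponentially}
\label{sec:commission}

Cohen mentions commissioning new works as one source of trusted data. A provider who commissions a work also chooses its prompt, and this choice is valuable.

Return to the Gaussian family with $N=\infty$. A \emph{commissioning} decontaminator may request up to $md$ fresh responses from $p_\theta$, choosing each prompt after seeing the teacher and all earlier responses. This is the same number of responses as before. All other definitions are unchanged.

\begin{theorem}
\label{thm:commission}
Fix $\gamma,\kappa>0$ with $\gamma+\kappa<1$. There are constants $c,C,R_0>0$ such that the following hold in the Gaussian family with $N=\infty$.
\begin{enumerate}[label=(\roman*)]
\item For each fixed $R\ge R_0$, all sufficiently large $d$, and all $m\ge1$, every $(Rm,\gamma)$-accurate commissioning decontaminator is $(\lfloor cR\ln d\rfloor,\kappa)$-tainted and is not $(\kappa,d^{-cR})$-clean.
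\item For all $R\ge1$, $d\ge C$, and $m\ge C\ln d$, some $(Rm,\gamma)$-accurate commissioning decontaminator is $(\kappa,d^{-CR})$-clean.
\end{enumerate}
\end{theorem}

The attack of Section~\ref{sec:lower} spreads a faint signal over all prompts. A provider can catch it by examining a few prompts very closely. The contaminator can respond by altering fewer prompts more strongly. There are about $\log d$ essentially different levels of sparsity. The provider can afford to inspect all of them, but must give some level only an $O(1/\log d)$ share of its budget. The proof is in Appendix~\ref{app:commission}.

\section{Discussion}
\label{sec:discussion}

\subsection{What can a provider promise?}
In the models studied here, a provider who benefits from an unvetted teacher cannot guarantee that short works are excluded. Adding DP to the fine-tuning step does not help, since the resulting pipeline is still a decontaminator. Neither does repeated distillation.

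The provider can promise a bound on the total content that gets through. The bound covers all works and all queries at once. It requires a clean-room risk far smaller than the values Cohen considers for users familiar with the work. So it is mainly a guarantee against long copies by users who have not seen the original. A stronger promise needs some assumption about the teacher's provenance, or a different kind of vetting.

\subsection{How far do the results reach?}
The formula is asymptotic in $d$ for fixed $R$. For general regular families it also needs $m$ large relative to the family. Overparameterized neural networks are not regular in our sense, and we prove nothing about them.

The user in Section~\ref{sec:lower} is obtained by the probabilistic method and is not efficient. We do not know whether efficient teachers and users can reach the same constant.

The algorithm of Section~\ref{sec:upper} needs a hidden vetted sample. A teacher who knows the sample can evade the test, and a user who knows it can subtract the noise. The negative results hold whether or not the sample is hidden.

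Finally, Theorem~\ref{thm:commission} is tight only up to constants and assumes a perfect clean teacher. Its exact form for finite $N$ is open.

\appendix

\section{Proof of Theorem~\ref{thm:regular}}
\label{app:regular}

Here $d$ is fixed and large, and $o(1)$ refers to $m\to\infty$. We apply Theorem~\ref{thm:main} in the rescaled form of Section~\ref{sec:setup}, with slightly perturbed $R,\gamma,\kappa$ and a smaller $\eps$. This changes $K$ by a factor as close to one as we like.

\subsection{The negative result}
Fix $\theta_0$ in the interior of $\Theta_0$, and write $\theta(h)=\theta_0+I_{\theta_0}^{-1/2}h/\sqrt m$. We use local asymptotic normality~\cite[Theorem~7.2]{vdV98}. It says that under $P_{\theta_0}^m$ there are statistics $Z_m$, converging in law to $\cN(0,I)$, such that for each $h$ the likelihood ratio of $P_{\theta(h)}^m$ to $P_{\theta_0}^m$ is
\[
L_{m,h}=\exp\bigl(\ip h{Z_m}-\|h\|^2/2+o_P(1)\bigr).
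\]
The next lemma is a standard consequence, due to Le Cam (see~\cite{LY00}). We include the proof.

\begin{lemma}
\label{lem:lecam}
There are randomized maps $\Gamma_m$ from $\RR^d$ to samples of size $m$ such that, for each $h$, the image of $\cN(h,I)$ under $\Gamma_m$ is within $o(1)$ of $P^m_{\theta(h)}$ in total variation.
\end{lemma}
\begin{proof}
Couple $S\sim P_{\theta_0}^m$ with $Z\sim\cN(0,I)$ so that $Z_m-Z\to0$ in probability. Let $\Gamma_m$ draw $S$ from its conditional law given $Z$. Put $L=\exp(\ip hZ-\|h\|^2/2)$. An event $E$ has probability $\E[L\mathbf 1_{S\in E}]$ under the image measure, and at least $\E[L_{m,h}\mathbf 1_{S\in E}]$ under $P^m_{\theta(h)}$. So the distance is at most $\E(L-L_{m,h})_+$. The integrand tends to zero in probability and is at most $L$, which is integrable and has a fixed law.
\end{proof}

Let $\wash$ be $(n,\gamma)$-accurate. Build a Gaussian decontaminator $\wash'(T,Y)$ as follows.
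\begin{enumerate}[nosep]
\item Convert $Y$ to the sample $\Gamma_m(Y)$.
\item Convert $T$ to the corpus $\Gamma_N(\sqrt{N/m}\,T)$, or to its fitted parameter. If $N=\infty$, convert it to $\theta(T)$, using $\theta_0$ if this lies outside $\Theta$.
\item Run $\wash$. If it returns $\bot$, return $\bot$.
\item Draw $q$ examples from the released model, apply $\fit_q$, and return the result in the coordinates $h$.
\end{enumerate}

Let $h$ be uniform on $[0,d^2]^d$. For large $m$, every $\theta(h)$ lies in $\Theta_0$. By Lemma~\ref{lem:lecam} and dominated convergence, clean Gaussian inputs are converted to inputs within average distance $o(1)$ of clean inputs at $\theta(h)$. Also $I_{\theta(h)}\to I_{\theta_0}$ uniformly. Since $\fit_q$ is consistent at every parameter, for each $m$ we can choose $q$ so that step 4 adds error $o(1)$ with probability $1-o(1)$. So $\wash'$ is accurate on average over the cube, with slightly smaller $R$ and slightly larger $\gamma$.

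Theorem~\ref{thm:main}(i) now gives a user and teachers that convey every work of $\lfloor(1-\eps/2)K/\ln2\rfloor$ bits through $\wash'$. They succeed with probability above $\kappa+2\eta$, for a small constant $\eta>0$.

To attack $\wash$, the teacher performs step 2. The user performs step 4 and then simulates the Gaussian user. The only remaining difference is that the vetted sample is real rather than simulated. This costs $o(1)$, uniformly over works. So $\wash$ is tainted with success probability above $\kappa+\eta$, and Lemma~\ref{lem:taint} completes the proof. \qed

\subsection{The positive result}
Take the algorithm of Section~\ref{sec:upper} for slightly larger $R$ and slightly smaller $\gamma,\kappa$, so that it tolerates clean-room risk $2\beta$. Add $\cN(0,\zeta^2I)$ noise to its output, with $\zeta>0$ small enough that it remains accurate with slack. Added noise preserves protection, since a user could add it herself. Call this the \emph{limit algorithm}.

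In the regular family, use the same three branches with $Y=\fit_m(S)$, fitting the teacher first if it is a corpus. The test is $m\|I_Y^{1/2}(Y-T)\|^2\le t_*$. The vector returned is
\[
\lambda T+sY+\zeta I_Y^{-1/2}Z/\sqrt m,\qquad Z\sim\cN(0,I).
\]
As a last step, replace a vector outside $\Theta$ by $\bot$. This step is post-processing, and for large $m$ it leaves accurate outputs unchanged. So we may ignore it.

Use the coordinates $\sqrt m\,I_\theta^{1/2}(\cdot-\theta)$. We claim that the output law is within $o(1)$ in total variation of that of the limit algorithm, uniformly over $\theta\in\Theta_0$ and over all $T$. By compactness, it suffices to treat a convergent sequence $\theta_m$ with arbitrary teachers.

Let $\xi_m$ and $\Delta$ be the coordinates of $Y$ and $T$. By regularity, we can couple $\xi_m$ with $\xi\sim\cN(0,I)$ so that $\xi_m\to\xi$ and $I_Y^{1/2}I_{\theta_m}^{-1/2}\to I$ in probability. Outside an event of probability $o(1)$, the two tests can then disagree only if $\|\xi-\Delta\|$ is within $o(1)$ of $\sqrt{t_*}$. This shell has volume $o(1)$, so it has probability $o(1)$ uniformly in $\Delta$. Given $(\xi_m,\xi)$, the two returned vectors are nondegenerate Gaussians. Their means differ by $s(\xi_m-\xi)$, and their covariances converge to each other. This proves the claim.

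The claim also holds for clean teachers, by coupling their coordinates with $\cN(0,b^2I)$ in the same way. Accuracy follows. A user with clean-room risk at most $\beta$ has clean-room risk at most $\beta+o(1)\le2\beta$ under the limit algorithm. Her real risk there is below $\kappa$ by a constant, and so her real risk here is at most $\kappa$. \qed

\section{Proof of Theorem~\ref{thm:commission}}
\label{app:commission}

In this appendix we do not rescale, so each response has variance one. Write $n=Rm$ and $T=\theta+\Delta$.

\subsection{The positive result}
Let $J=\lceil\log_2d\rceil$ and $\ell_0=\lfloor\gamma m/(9(J+1))\rfloor$. For $m\ge C\ln d$ we have $\ell_0\ge1$ and $\ell_0=\Omega(m/\ln d)$.

An \emph{inspection} of prompt $i$ at size $\ell$ runs in rounds $r=1,2,\dots$. Round $r$ requests $r\ell$ fresh responses. The inspection ends when the mean of a round is within $\ell^{-1/2}$ of $T_i$.

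If $\Delta_i=0$, each round ends the inspection with probability at least $2/3$. The expected cost is then at most $\ell\sum_rr3^{1-r}=9\ell/4$. If $\ell\Delta_i^2\ge16$, ending requires a sampling error of at least $3|\Delta_i|/4$. So the probability of ever ending is at most
\begin{equation}
\label{eq:inspect}
\sum_{r\ge1}e^{-9r\ell\Delta_i^2/32}\le e^{-\ell\Delta_i^2/4}.
\end{equation}

\paragraph{The algorithm}
With probability $\gamma/4$, return $\bot$. Otherwise, for each $i\in[d]$ and $0\le j\le J$ independently, inspect $i$ at size $2^j\ell_0$ with probability $2^{-j}$. If the budget runs out, return $\bot$. If all inspections end, return a draw from $\cN(T,I/(2n))$.

\paragraph{Accuracy}
With a clean teacher, the expected cost is at most $\frac94\ell_0d(J+1)\le\gamma md/4$. So the budget runs out with probability at most $\gamma/4$. The squared error exceeds $d/n$ with probability at most $2/d\le\gamma/2$.

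\paragraph{Protection}
Suppose $\ell_0\Delta_i^2\ge16\cdot2^{-J}$. We claim that all inspections of $i$ end with probability at most $e^{-\ell_0\Delta_i^2/64}$. Take the least $j\ge0$ with $2^j\ell_0\Delta_i^2\ge16$. If $j=0$, the claim follows from~\eqref{eq:inspect}. Otherwise that inspection occurs with probability $2^{-j}>\ell_0\Delta_i^2/32$, and then fails to end with probability at least $1/2$.

The remaining prompts contribute at most $16$ to $\ell_0\|\Delta\|^2$. By independence, a model is released with probability at most $\exp(-(\ell_0\|\Delta\|^2-16)/64)$. So either this probability is at most $\kappa/2$, or $n\|\Delta\|^2\le C'R\ln d$ for a constant $C'$.

Define $f$ as in Section~\ref{sec:upper}. Let $P=\cN(T,I/(2n))$ and $P^\circ=\cN(\theta,I/(2n))$. Clean-room risk at most $\beta$ gives $f(\bot)\le4\beta/\gamma$ and $\E_{P^\circ}f\le2\beta$. In the second case above, Cauchy--Schwarz gives
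\[
\E_Pf\le e^{n\|\Delta\|^2}\sqrt{\E_{P^\circ}f}\le d^{C'R}\sqrt{2\beta}.
\]
For $\beta=d^{-CR}$ with $C$ large, the total risk is at most $\kappa$ in both cases. \qed

\subsection{The negative result}
Fix $\eta>0$ with $6\eta<1-\gamma-\kappa$, and let $R_0=4096/\eta$. Below, $C_1,C_2$ are absolute constants, and $c_1>0$ is small in terms of $\eta$.

Draw $\theta$ uniformly from a cube of side $d^2$. Our perturbations satisfy $\|\Delta\|_1\le d$. As in Lemma~\ref{lem:follow}, at a cost of $o(1)$ we may take $T$ uniform on the cube and independent of $\Delta$. Subtract each response on prompt $i$ from $T_i$. The decontaminator then makes \emph{observations} with law $\cN(\Delta_i,1)$ and returns $e=\hth-T$ or $\bot$. Let $P_0$ be the law of its transcript, including its coins and output, when $\Delta=0$. Let $n_i$ be the number of observations on prompt $i$, so that $\sum_in_i\le md$.

\paragraph{Step 1: find a neglected scale}
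Consider the sizes $\ell=2^jm$ with $d^{1/4}\le2^j\le d^{1/2}$. There are $J=\Theta(\ln d)$ of them. For any $y\ge0$, summing two geometric series gives $\sum_\ell\ell\min(y/\ell,1)^2\le4y$. So some $\ell$ satisfies
\begin{equation}
\label{eq:scale}
\sum_i\E_0\min(n_i/\ell,1)^2\le\frac{4md}{J\ell}.
\end{equation}
Put $\mu=\ell^{-1/2}$ and $p=c_1J\ell/(md)$. Then $p=O(J/\sqrt d)$ and $pd\mu^2=c_1J/m$. Let $\Delta=\mu\sigma$. The $\sigma_i$ are independent, equal to each of $\pm1$ with probability $p/2$, and zero otherwise.

\paragraph{Step 2: the perturbation is undetectable}
Say that prompt $i$ \emph{trips} when it has had $\ell$ observations, or when their running sum reaches $1/\mu$ in absolute value. Let $n_i'$ and $S_i$ be its count and sum, stopped when it trips or when the algorithm ends.

Rosenthal's martingale inequality~\cite[Theorem~2.12]{HH80} bounds a fourth moment by a constant times the sum of two terms: the second moment of the total conditional variance, and the total fourth moment of the increments. Here it gives $\E_0S_i^4=O(\E_0(n_i')^2)$. By Markov's inequality, $P_0[i\text{ trips}]\le C_1\E_0\min(n_i/\ell,1)^2$. So by~\eqref{eq:scale}, the number $H$ of tripped prompts satisfies $p\,\E_0H\le4C_1c_1$.

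Define a \emph{truncated experiment}, in which observations on a prompt have mean zero after it trips. It can be coupled to agree with the real experiment unless some prompt with $\sigma_i\ne0$ trips. Its transcript law $P_1$, averaged over $\sigma$, satisfies
\[
\frac{dP_1}{dP_0}=\prod_i(1-p+pL_i),\qquad L_i=\cosh(\mu S_i)\,e^{-\mu^2n_i'/2}.
\]
Under $P_0$, $L_i$ is the final value of a mean-one martingale. Before the prompt trips, each observation adds conditional variance at most $e^2(e^{\mu^2}-1)\le C_2\mu^2$. Using $-\ln(1+y)\le-y+y^2$ for $y\ge-1/2$,
\[
\mathrm{KL}(P_0\|P_1)\le p^2\sum_i\E_0(L_i-1)^2\le C_2p^2\mu^2md=C_2c_1pJ=o(1).
\]
By Pinsker's inequality, $P_0$ and $P_1$ are within $o(1)$ in total variation.

Call a transcript \emph{good} if its output is not $\bot$ and
\[
\|e\|^2\le d/n,\qquad pH\le\eta/4,\qquad\sum_iS_i^2\le md/\eta,\qquad\max_i|\mu S_i|\le2.
\]
Under $P_0$, the requirement on the output fails with probability at most $\gamma$. The next two conditions each fail with probability at most $\eta$, by Markov's inequality, the choice of $c_1$, and $\E_0\sum_iS_i^2\le md$. The last fails only if a single observation exceeds $1/\mu\ge\sqrt m\,d^{1/8}$ in absolute value, which has probability $o(1)$. So under $P_1$, the transcript is good with probability at least $1-\gamma-2\eta-o(1)$.

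\paragraph{Step 3: the perturbation survives}
Condition on a good transcript in the truncated experiment. The likelihood factorizes, so the $\sigma_i$ are independent, with
\[
\Pr[\sigma_i=\pm1]=\frac p2\cdot\frac{e^{\pm\mu S_i-\mu^2n_i'/2}}{1-p+pL_i}.
\]
Since $|\mu S_i|\le2$ and $\mu^2n_i'\le1$, for large $d$ this gives
\[
p/2\le\Pr[\sigma_i\ne0]\le4p,\qquad|\E\sigma_i|\le2p\mu|S_i|.
\]
In particular, the coupling with the real experiment fails with conditional probability at most $4pH\le\eta$.

Let $\psi$ clip a real number to $[-h,h]$, where $h=4/\sqrt n$. With $w=\hth-\theta=e+\mu\sigma$, define the \emph{score} of a vector $\sigma'$ to be $\sum_i\sigma_i'\psi(w_i)$.

At least $3d/4$ prompts have $|e_i|\le h/2$, and $\mu\le h/2$ for large $d$. For these prompts, $\sigma_i(\psi(w_i)-\psi(e_i))=\mu\sigma_i^2$. For the others this quantity is nonnegative. Also $\sum_i|S_i|\le d\sqrt{m/\eta}$. So the score of $\sigma$ has conditional mean at least
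\[
\tfrac38pd\mu-2hp\mu\sum_i|S_i|\ \ge\ pd\mu\Bigl(\frac38-\frac8{\sqrt{R\eta}}\Bigr)\ \ge\ \frac{pd\mu}4.
\]
Its conditional variance is at most $4pdh^2$, and $(pd\mu)^2/(pdh^2)=c_1JR/16\to\infty$. So the score is at least $pd\mu/6$ with conditional probability $1-o(1)$. In the real experiment, this happens with probability at least $1-\gamma-3\eta-o(1)$.

Now let $\sigma'$ be an independent copy of $\sigma$. For any fixed $w$, its score is a sum of independent centered terms bounded by $h$, with total variance at most $pdh^2$. By Bernstein's inequality, the score exceeds $pd\mu/8$ with probability at most
\[
\exp\Bigl(-\frac{(pd\mu/8)^2}{4pdh^2}\Bigr)=\exp(-c_1JR/4096).
\]

\paragraph{Step 4: decode}
Draw $M=\lfloor\exp(c_1JR/8192)\rfloor$ independent codewords with the law of $\sigma$. To send one, the teacher uses $T=\theta+\mu\sigma$. The user has $\theta$ and the codebook built in. She makes enough queries to compute all scores to within $pd\mu/100$ with probability $1-o(1)$, and outputs the label with the highest score.

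By a union bound, her average success probability is at least $1-\gamma-3\eta-o(1)$. Fix $\theta$ and a codebook that attain this average. At least an $\eta$ fraction of labels succeed with probability at least $1-\gamma-4\eta-o(1)>\kappa+\eta$. So the decontaminator is $(\lfloor\log_2(\eta M)\rfloor,\kappa+\eta)$-tainted, with $\Pi$ a point mass. Since $\ln M=\Omega(R\ln d)$, Lemma~\ref{lem:taint} completes the proof. \qed

\end{document}
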